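# Computing the Labels and Core of a Relative-Error CUR Decomposition in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract**

A CUR decomposition approximates an $m\times n$ matrix $A$ by the product of $c$ of its columns, a small core matrix $U$, and $r$ of its rows. For matrices too large for memory, Drineas, Kannan and Mahoney computed such decompositions with additive error in two or three passes. We give two algorithms that determine $U$ and the labels of the columns and rows in a *single* pass over entrywise updates in arbitrary order. Copying out $C$ and $R$ themselves takes a second pass. Both algorithms have $c,r=O(k/\epsilon)$ and $\operatorname{rank}U\le k$. With probability $1-\delta$ they achieve
$$\|A-CUR\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2+\eta^2\|A\|_F^2,$$
where $A_k$ is a best rank-$k$ approximation, together with a spectral norm bound.

The first algorithm has $\eta=0$ and uses $O((m+n)k)$ words of memory. Taking $g$ times as many columns and rows divides this bound by $g$. The second works for any $0<\eta\le1$ and, for fixed $\delta$, uses $k^2/(\epsilon\eta^2)$ words up to logarithmic factors. Each needs a further $\operatorname{poly}(k,1/\epsilon,1/\delta,\log mn)$ words. For $k\ge2$ and fixed $\epsilon,\delta$, we prove that these memory bounds are optimal up to logarithmic factors, provided that the polynomial term does not dominate and, for the second algorithm, that $k/\eta^2\le m+n$.

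## 1 Introduction

We consider matrices that can be read only sequentially, so that the scarce resources are passes and working memory. The main theorem of Drineas, Kannan and Mahoney [13] gives, for constant failure probability,
$$\|A-CUR\|_F\le\|A-A_k\|_F+\epsilon\|A\|_F$$
with $c=O(k/\epsilon^4)$ and $r=O(k/\epsilon^2)$, and a similar spectral norm bound. It uses two passes and memory linear in $m+n$. Their second algorithm uses three passes and a constant number of words. It returns a *description* of the decomposition, meaning $U$ and the labels of the chosen columns and rows.

It seems that one pass must be spent finding the important columns and rows, and another examining them to compute $U$. We show that the second pass is unnecessary, even for relative error with the optimal number of columns and rows. Our algorithms have the following properties, the last two with probability $1-\delta$.

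1. The description is computed in one pass. Entries may arrive in any order and may be incremented or decremented repeatedly.
2. $c,r=O(k/\epsilon)$ and $\operatorname{rank}U\le k$.
3. $\|A-CUR\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2+\eta^2\|A\|_F^2$.
4. $\|A-CUR\|_2\le\|A-A_k\|_2+\big(\sqrt{\epsilon}\,\|A-A_k\|_F+\eta\|A\|_F\big)/\sqrt k$.

Here $\eta=0$ for the LINEARSPACECUR algorithm, and $\eta\in(0,1]$ for the SMALLSPACECUR algorithm. The table compares the results for constant $\delta$, omitting constant factors. We write $t=\|A-A_k\|_F$ and $\mathcal P=\operatorname{poly}(k,1/\epsilon,\log mn)$, and $g\ge1$ is arbitrary.

| | Passes for description | $c$ | $r$ | Frobenius error beyond $t$ | Words |
|---|---|---|---|---|---|
| [13, Thm 5] | 2 | $k/\epsilon^4$ | $k/\epsilon^2$ | $\epsilon\Vert A\Vert_F$ | $mc+nr$ |
| [13, Thm 6] | 3 | $k^2/\epsilon^8$ | $k/\epsilon^2$ | $\epsilon\Vert A\Vert_F$ | $\operatorname{poly}(k/\epsilon)$ |
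| [5] | several | $k/\epsilon$ | $k/\epsilon$ | $\epsilon t$ | at least $mc+nr$ |
| Theorem 5 | **1** | $gk/\epsilon$ | $gk/\epsilon$ | $\epsilon t$ | $(m+n)k/g+\mathcal P$ |
| Theorem 6 | **1** | $k/\epsilon$ | $k/\epsilon$ | $\epsilon t+\eta\Vert A\Vert_F$ | $\tilde O(k^2/\epsilon\eta^2)+\mathcal P$ |

Theorem 8 complements these results. Under mild conditions on the dimensions, a one-pass algorithm that uses $c$ columns needs $\Omega\big(\frac kc\min\{nk,k^2/\eta^2\}\big)$ bits.

Relative-error CUR algorithms began with Drineas, Mahoney and Muthukrishnan [14]. Boutsidis and Woodruff [5] achieved $c,r=O(k/\epsilon)$ with $\operatorname{rank}U=k$ and proved these orders optimal. Song, Woodruff and Zhong [21] improved the running time. These algorithms return to $A$ after computing with it. For symmetric matrices, spectral error $\epsilon\|A\|_F$ is obtained from nearly optimally many length-squared samples in [4], again by examining the samples after choosing them.

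The closest one-pass results are the following.

- Low-rank factors that are not made of columns and rows can be computed in $O((m+n)k/\epsilon)+\operatorname{poly}(k/\epsilon)$ words [6]. The factor $1/\epsilon$ is necessary for that problem [8], but it is absent from the leading term of Theorem 5.
- Dong and Martinsson [12] choose CUR labels from one-pass sketches, and note that their stable construction of $U$ takes two more passes.
- Mahabadi, Razenshteyn, Woodruff and Zhou [16] study one-sided selection in streams, where the output consists of noisy rows.

We know of no earlier one-pass algorithm that determines $U$ with a relative-error guarantee for the true columns and rows.

Several ingredients are borrowed. We compare with a truncated generalized Nyström approximation [8, 20], analyzed in the manner of projection-cost preserving sketches [9]. Columns are sampled by ridge leverage scores [10], using precision sampling [2, 18]. Applying a whitening matrix to a sketch after the pass appears in [15, 16, 19]. Subtracting a rough low-rank approximation to reduce variance is familiar from [17]. Our main observation is that only $k$ linear functionals of each chosen column need to be known accurately, and that they can be recovered from a sketch made before the columns were chosen.

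Section 2 collects background. Sections 3 and 4 present the two algorithms, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Review of Relevant Background

### 2.1 Review of Linear Algebra

We write $|x|$ for Euclidean length, $X^{(j)}$ for the $j$-th column of $X$, and $\langle X,Y\rangle=\operatorname{Tr}X^TY$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, its truncated SVD is $X_k$, and $\preceq$ is the semidefinite order. We use
$$XX^T\preceq2YY^T+2\|X-Y\|_2^2I,\qquad \sum_i\frac{\sigma_i^2(X)}{\sigma_i^2(X)+\tau^2}\le k+\frac{\|X-X_k\|_F^2}{\tau^2}.\tag{1}$$
Throughout, $E_0=A-A_k$ and $t=\|E_0\|_F$. Constants in $O(\cdot)$ are absolute.

### 2.2 Review of the Streaming Model

The matrix starts at zero and receives updates $A_{ij}\leftarrow A_{ij}+x$. The sequence of updates does not depend on the algorithm's random choices. This includes the input model of [13], in which each entry is presented once. A word holds a real number or an integer of logarithmic length. Stored randomness counts toward memory, and a $q$-wise independent family takes $O(q)$ words.

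### 2.3 Review of Linear Sketches

Call a random matrix $\Phi$ a *$D$-sketch* if $\mathbf E\,\Phi^T\Phi=I$ and every fixed $X$ satisfies
$$\mathbf E\|X^T\Phi^T\Phi X-X^TX\|_F^2\le\frac{2\|X\|_F^4}{D},\qquad \operatorname{Var}\|\Phi X\|_F^2\le\frac{2\|X\|_F^4}{D}.\tag{2}$$
Expanding the squares verifies (2) for two standard examples [1, 7, 8]. The first has $D$ rows and 4-wise independent entries $\pm D^{-1/2}$. The second multiplies the coordinates by 4-wise independent signs and adds them within groups. The groups are chosen independently of the signs, and any two coordinates share a group with probability at most $1/D$.

**Theorem 1 (CountSketch [7]).** *There is a random linear map from $\mathbb R^n$ to $O(\xi^{-2}\log(n/\delta))$ counters, stored in $O(\log(n/\delta))$ words, with the following property. For fixed $x$, with probability $1-\delta$, the counters yield every coordinate of $x$ to within $\xi|x|$.*

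**Theorem 2 ([24, Theorem 4.3]).** *Let $G_1$ and $G_2$ be independent standard Gaussian matrices with $2k+1$ columns and $4k+3$ rows, respectively. For fixed $X$, let $Q$ be an orthonormal basis of the range of $XG_1$, and let $X_0=Q(G_2Q)^+G_2X$. Then $\mathbf E\|X-X_0\|_F^2\le4\|X-X_k\|_F^2$.*

### 2.4 Review of Matrix Concentration and Sparsification

**Theorem 3 ([22, 23]).** *Let $X_i$ be independent centered $p\times p'$ matrices, and let $v=\max\{\|\sum\mathbf EX_iX_i^T\|_2,\|\sum\mathbf EX_i^TX_i\|_2\}$.*

*(a) If all $\|X_i\|_2\le\beta$, then $\Pr[\|\sum X_i\|_2\ge x]\le(p+p')\exp(-x^2/(2v+2\beta x/3))$.*

*(b) In general, $\mathbf E\|\sum X_i\|_2=O(\log(p+p'))\big(\sqrt v+(\mathbf E\max_i\|X_i\|_2^2)^{1/2}\big)$.*

**Theorem 4 ([11], extending [3]).** *Let $\|X\|_2\le1$, $\|X\|_F^2\le d$, $d\ge1$ and $0<\alpha<1$. One can compute in polynomial time a diagonal matrix $\Gamma$ with $O(d/\alpha^2)$ nonzero entries such that $\|X^T\Gamma^2X-X^TX\|_2\le\alpha$.*

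## 3 The Linear Space CUR Decomposition

The algorithm of this section has $\eta=0$. We keep $\eta\ge0$ in the formulas so that Section 4 can reuse the lemmas.

### 3.1 The Algorithm

Let $d\ge8k$ be an integer, later taken of order $k/\epsilon$. For a large absolute constant $K$, put
$$\ell=\delta^{-1}\log_2(2mnd/\delta),\qquad\gamma=\frac1{Kd\ell},\qquad D=\lceil K^2(d\ell)^5\rceil,\qquad\tau^2=\frac{t^2}d+\frac{\eta^2\|A\|_F^2}k .$$
The number $\tau$ is the accuracy we aim for, and the algorithm will estimate it. Note that $t^2\le d\tau^2$. If $\tau=0$, then $\operatorname{rank}A\le k$. In that case read inverses as pseudoinverses, and read $t^2/\tau^2$ and all terms carrying a factor $\tau$ as zero.

The following objects are drawn independently before the pass.

- **Sign sketches.** $\Phi\in\mathbb R^{D\times m}$ and $\Psi\in\mathbb R^{n\times D}$ have 4-wise independent entries $\pm D^{-1/2}$.
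- **A grouping matrix** $S\in\mathbb R^{n\times n'}$. If $\min(g,n/D)<2$, then $S=I$; this includes the main case $g=1$. Otherwise let $g'$ be the largest power of two not exceeding $\min(g,n/D)$. Pad $n$ to the next power of two, apply a pairwise independent permutation (a random invertible affine map of the finite field), and cut the result into groups of size $g'$. Row $j$ of $S$ has one nonzero entry, a 4-wise independent sign, in the column of its group. In either case $S^T$ is a $D$-sketch and $n'=O(n/g+D)$.
- **Weights** $\Lambda=\operatorname{diag}(w_1,\dots,w_{n'})$. With $a=\lceil\log_4(n'/\delta)\rceil$, each $w_j$ lies in $\{1,2,4,\dots,2^a\}$, and $\Pr[w_j\ge2^i]=4^{-i}$ for $0\le i\le a$. They are $2q$-wise independent, where $q=\lceil\log_2(D/\delta)\rceil$. Note that $\mathbf Ew_j^2\le a+1=O(\delta\ell)$.
- **Probes** $\Omega_1,\dots,\Omega_b\in\{\pm1\}^{D\times n'}$. These are mutually independent, and each has 8-wise independent entries. Here $b=p^2+\lceil4d^2\ell^4\rceil$, where $p=O(d)$ is the bound in Lemma 3, taken to be at least $k$.

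**LINEARSPACECUR Algorithm**

*During the pass*, with $\bar A=\Phi AS$, maintain:

- (i) $W=\Phi A\Psi$;
- (ii) a CountSketch of each row of $\bar A\Lambda$, using one common map with failure probability $\delta/D$ and with $\xi$ a small constant multiple of $(d\ell)^{-2}$;
- (iii) the numbers $\langle\Omega_i,\bar A\Lambda\rangle$;
- (iv) the two sketches of $\bar A$ in Theorem 2.

Also maintain (ii)–(iv) for $A^T$, with $\Psi^T$ in place of $\Phi$ and fresh copies of the other random objects. Primes mark the matrices belonging to this second copy.

*After the pass:*

1. Set $\hat\tau^2=\|W-W_k\|_F^2/d+\eta^2\|W\|_F^2/k$. Let $W_*=P\Sigma Q^T$ consist of those of the top $k$ singular triples of $W$ whose singular values exceed $\hat\tau$. If there are none, return $U=0$.
2. Let $H=(WW^T+\hat\tau^2I)^{1/2}$ and $Y=H^{-1}\Phi A$. Multiplying (ii) by $H^{-1}$ gives CountSketches of the rows of $YS\Lambda$. From these, Lemma 3 produces a scaled column selection matrix $T$ and an estimate $G$ of $YST$.
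3. Obtain the approximation $\bar A_0$ of $\bar A$ from (iv), and let $F=(\bar A-\bar A_0)\Lambda$. Obtain the numbers $\langle\Omega_i,F\rangle$ from (iii) by subtraction. With $\hat F=b^{-1}\sum_i\langle\Omega_i,F\rangle\Omega_i$, compute
$$\hat C=(I-PP^T)HG+PP^T(\bar A_0T+\hat F\Lambda^{-1}T).$$
4. Compute $Z=\hat C^T(\hat C\hat C^T+\hat\tau^2I)^{-1}P\Sigma$.
5. Repeat Steps 2–4 for $A^T$, with $W^T$ and $Q$ in place of $W$ and $P$, to obtain $T'$ and $Z'$.
6. The column labels are the indices of the nonzero rows of $STZ$. The row labels are the indices of the nonzero rows of $S'T'Z'$. The core $U$ is the corresponding submatrix of $(STZ)\Sigma^{-1}(S'T'Z')^T$.

Thus $\operatorname{rank}U\le k$. With $C$ and $R$ consisting of unscaled columns and rows of $A$,
$$CUR=(ASTZ)\,\Sigma^{-1}(A^TS'T'Z')^T.\tag{3}$$

The analysis compares (3) with a matrix $B$ that is never formed:
$$L=A\Psi Q\Sigma^{-1},\qquad V=A^T\Phi^TP\Sigma^{-1},\qquad B=L\Sigma V^T,\qquad E=A-B.$$
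This $B$ is a nearly optimal approximation, but its factors involve all columns and rows of $A$. Step 4 expresses $L\Sigma$ through the chosen columns, using an estimate $\hat C$ of their sketch $\bar AT$. The estimate $HG$ from Step 2 is accurate enough except along the at most $k$ directions $P$, where $H$ may be arbitrarily large. Step 3 supplies those directions.

### 3.2 Analysis of the Implementation and Running Time

Items (i)–(iv) are linear in $A$, so one pass suffices. Item (iv), its Gaussian matrices and the factors of $\bar A_0$ take $O((n'+D)k)$ words. Everything else takes $O(b)+(d\ell)^{O(1)}$ words. In particular, $Y$ and $F$ are never formed, and only the columns of $\hat F$ selected by $T$ are computed.

An update costs $(d\ell)^{O(1)}$ operations, and Steps 1–5 cost $(m+n)(d\ell)^{O(1)}$. Step 6 writes out $U$ in factored form, one row of a factor at a time. There are $O(gd)$ labels on each side. If a size bound in the proof of Lemma 3 is violated, the algorithm returns $U=0$, so these bounds always hold.

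For polynomially bounded integer data, the counters in (i)–(iii) are integers of logarithmic length, up to known scale factors. For fixed $\delta$, item (iv) may be replaced by the sign sketches of [8]. These have the same order of size and give $\|\bar A-\bar A_0\|_F=O(\|\bar A-\bar A_k\|_F)$ with probability $1-\delta$, which suffices below. The memory used during the pass can then be counted in bits at the cost of a logarithmic factor.

### 3.3 Analysis of the Sketching and Sampling Steps

Say that $\Phi$ *embeds* $M$ if, for all $x$ and $y$,
$$\big|\langle\Phi Mx,\Phi My\rangle-\langle Mx,My\rangle\big|\le\gamma\,(|Mx|^2+\tau^2|x|^2)^{1/2}(|My|^2+\tau^2|y|^2)^{1/2}.\tag{4}$$
We apply this to the block matrices
$$M=[A,\ AS\Lambda,\ A\Psi,\ E_0\Psi],\qquad M'=[A^T,\ A^TS'\Lambda',\ A^T\Phi^T,\ E_0^T\Phi^T].$$
Let $\mathcal E$ be the event that $\Phi$ embeds $M$, that $\Psi^T$ embeds $M'$, and that for $X\in\{A,E_0\}$ each of $\|\Phi X\|_F^2$, $\|X\Psi\|_F^2$ and $\|\Phi X\Psi\|_F^2$ is within a factor 2 of $\|X\|_F^2$.

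**Lemma 1.** $\Pr[\mathcal E]\ge1-O(\delta)$.

*Proof:* The statements about Frobenius norms follow from (2) and Chebyshev's inequality.

The matrix $M$ is independent of $\Phi$. It differs from a matrix of rank at most $k$ by $E_0[I,S\Lambda,\Psi,\Psi]$, whose expected squared Frobenius norm is at most $(a+4)t^2$. So $\|M-M_k\|_F^2=O(\ell t^2)$ with probability $1-\delta$. In that case (1) shows that $X=M(M^TM+\tau^2I)^{-1/2}$ has $\|X\|_F^2=O(d\ell)$. Inequality (4) is equivalent to $\|X^T\Phi^T\Phi X-X^TX\|_2\le\gamma$. By (2), this fails with probability $O((d\ell)^2/D\gamma^2)=O(\delta)$. The argument for $M'$ is the same. ∎

The next lemma shows that $B$ is nearly optimal and that its residual is nearly orthogonal to its factors.

**Lemma 2.** *On $\mathcal E$ we have $\tau/2\le\hat\tau\le2\tau$ and $\|L\|_2,\|V\|_2\le2$. Moreover:*

*(a) $\|E\|_2$ and $\|W-W_*\|_2$ are at most $\sigma_{k+1}(A)+O(\tau)$, and $\|E\|_2\|\Sigma^{-1}\|_2=O(1)$;*

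*(b) $\|E\|_F^2\le t^2+O(k\tau^2)$;*

*(c) $\|EV\|_2$ and $\|E^TL\|_2$ are $O(\tau)$.*

*Proof:* Suppose first that Step 1 truncates at an arbitrary $\zeta\in[\tau/2,2\tau]$ instead of $\hat\tau$. The constants in this proof do not depend on $K$.

We have $\Phi L=P$, and $L=MN$ for a matrix $N$ with $\tau\|N\|_2\le2$. Hence (4) gives $\|L\|_2^2\le(1+4\gamma)/(1-\gamma)\le4$. Likewise $\Psi^TV=Q$ and $\|V\|_2\le2$. Direct substitution gives
$$E=A-A\Psi QV^T=A-LP^T\Phi A,\qquad E\Psi=A\Psi(I-QQ^T),\qquad\Phi E\Psi=W-W_*.$$
Thus each of $E$, $E\Psi$, $E_0\Psi$ has the form $MN$, and each of $E^T$, $E_0^T$ has the form $M'N$, with $\|N\|_2\le3$.

(a) Applying (4) once on each side gives
$$\|E\|_2^2\le(1+O(\gamma))\|W-W_*\|_2^2+O(\gamma\tau^2),\qquad\|\Phi E_0\Psi\|_2^2\le(1+O(\gamma))\sigma_{k+1}^2(A)+O(\gamma\tau^2).$$
Since $W-\Phi E_0\Psi$ has rank at most $k$, we have $\|W-W_*\|_2\le\max(\|\Phi E_0\Psi\|_2,\zeta)$. Also $\gamma\sigma_{k+1}^2(A)\le\gamma d\tau^2\le\tau^2$. This proves the first claim. For the second, both $\|W-W_*\|_2$ and $\tau/2$ are at most the smallest diagonal entry of $\Sigma$.

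(b) By (a) and (4), the matrices $E,E_0,E\Psi,E_0\Psi$ have squared spectral norm $O(d\tau^2)$. Let $u_1,u_2,\dots$ be an orthonormal basis of the column space of $E-E_0=A_k-B$, which has dimension at most $2k$. The maps $E^T$ and $E_0^T$ agree on its orthogonal complement. Hence
$$\|E\|_F^2-\|E_0\|_F^2=\sum_i\big(|E^Tu_i|^2-|E_0^Tu_i|^2\big),$$
and the same identity holds with $E\Psi$ and $E_0\Psi$ in place of $E$ and $E_0$. By (4), corresponding terms differ by $O(\gamma d\tau^2)=O(\tau^2/K)$. Repeat this argument for $\Phi$, using a basis of the row space of $(E-E_0)\Psi$. For large $K$ we obtain
$$\begin{aligned}\|E\|_F^2-t^2&\le\|W-W_*\|_F^2-\|\Phi E_0\Psi\|_F^2+k\tau^2\\&\le\|W-W_k\|_F^2-\|\Phi E_0\Psi\|_F^2+k(\zeta^2+\tau^2).\end{aligned}\tag{5}$$
Now (b) follows from $\|W-W_k\|_F\le\|\Phi E_0\Psi\|_F$.

(c) We have $E\Psi\Psi^TV=E\Psi Q=0$. For unit vectors $u$ and $v$, apply (4) to the pair $E^Tu$, $Vv$. This gives $|u^TEVv|=O(\gamma\sqrt d\,\tau)=O(\tau)$. The other bound follows in the same way from $L^T\Phi^T\Phi E=P^T\Phi E=0$.

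It remains to show that $\hat\tau$ lies in $[\tau/2,2\tau]$. Since $\|W-W_k\|_F^2\le2t^2$ and $\|W\|_F^2\le2\|A\|_F^2$, we have $\hat\tau^2\le2\tau^2$. Next take $\zeta=\tau$ in (5). Its left side is nonnegative because $\operatorname{rank}B\le k$. So $\|W-W_k\|_F^2\ge t^2/2-2k\tau^2$, and therefore $\hat\tau^2\ge\tau^2/2-2k\tau^2/d\ge\tau^2/4$. ∎

We next describe the selection in Step 2. It needs only a one-sided spectral inequality, so the sampling probabilities need not be known exactly.

**Lemma 3.** *Let $Y\in\mathbb R^{D\times n'}$ be fixed, with $\|Y\|_2\le2$ and $\|Y\|_F^2\le40d$. From CountSketches of the rows of $Y\Lambda$ one can compute a matrix $G$ and a matrix $T$ with at most $p=O(d)$ columns, each a multiple of a coordinate vector. With probability $1-O(\delta)$,*
$$YY^T\preceq8(YT)(YT)^T+\tfrac15I,\qquad\|G-YT\|_2\le d^{-1/2},\qquad\|\Lambda^{-1}T\|_2^2=O(\ell).$$

*Proof:* Let $\theta^2$ be a small constant multiple of $1/\ell$.

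*An ideal sample.* Let $h_j$ be the largest power of two in $[1,2^a]$ with $h_j|Y^{(j)}|\le\theta$, or $h_j=1$ if there is none. Put $J_0=\{j:w_j\ge h_j\}$, so that $\Pr[j\in J_0]=h_j^{-2}$. Consider the centered sum
$$\Delta=\sum_j\big(h_j^2\,\mathbf 1[j\in J_0]-1\big)Y^{(j)}Y^{(j)T}.$$
Terms with $h_j=1$ vanish, the others have norm at most $\theta^2$, and the variance parameter is at most $4\theta^2$.

For fully independent weights, integrating Theorem 3(a) gives $(\mathbf E\|\Delta\|_2^{2q})^{1/2q}=O(\theta\sqrt q+\theta^2q)$. This is at most $1/40$, because $q=O(\ell)$. Hence $\mathbf E\operatorname{Tr}\Delta^{2q}\le D\,40^{-2q}$. This expectation is unchanged under $2q$-wise independence. By Markov's inequality, $\|\Delta\|_2\le1/20$ except with probability $D4^{-q}\le\delta$.

With probability $1-\delta$ no weight equals $2^a$. Then every $j\in J_0$ has $h_j<2^a$, and so $w_j|Y^{(j)}|>\theta/2$.

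*The computed sample.* With probability $1-\delta$ we have $\|Y\Lambda\|_F^2=O(d\ell)$. With probability $1-\delta$, Theorem 1 applied to all $D$ rows gives vectors $y_j$ such that
$$|y_j-w_jY^{(j)}|\le\nu:=\xi\|Y\Lambda\|_F=O(\xi\sqrt{d\ell})\quad\text{for all }j.$$
Our choice of $\xi$ ensures $\nu\le\theta/8$. Scan the estimates and keep $J=\{j:|y_j|\ge\theta/4\}$. Then $J\supseteq J_0$. Each $j\in J$ has $w_j|Y^{(j)}|\ge\theta/8$, and hence $|y_j|\le2w_j|Y^{(j)}|$.

Since $\Pr[w_j\ge x]\le x^{-2}$, the number of $j$ with $w_j|Y^{(j)}|\ge\theta/8$ has mean and variance $O(d/\theta^2)$. By Chebyshev's inequality, $|J|=O(d/\theta^2)=O(d\ell)$ with probability $1-O(\delta)$.

For $j\in J$ set $\rho_j=\max(2\theta/|y_j|,\,1/w_j)\le8$. Let $T_1$ have columns $w_j\rho_je_j$, and let $G_1$ have columns $\rho_jy_j$. Since $w_j\rho_j\ge\max(\theta/|Y^{(j)}|,1)\ge h_j$,
$$YY^T\preceq(YT_1)(YT_1)^T+\tfrac1{20}I.\tag{6}$$
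Since $\rho_j|y_j|\le2\max(\theta,|Y^{(j)}|)$, we have $\|G_1\|_F^2=O(d)$. Also $\|G_1-YT_1\|_2\le8\nu\sqrt{|J|}$.

*Reduction to $O(d)$ columns.* If $|J|\le d$, put $\Gamma=I$. Otherwise apply Theorem 4 with $\alpha=1/200$ to
$$2^{-1/2}\big[\,G_1^T(G_1G_1^T+I)^{-1/2},\ \sqrt{d/|J|}\;I\,\big],$$
which has spectral norm at most 1 and squared Frobenius norm $O(d)$. The resulting $\Gamma$ has $O(d)$ nonzero entries. The two diagonal blocks of the guarantee give
$$G_1G_1^T\preceq2(G_1\Gamma)(G_1\Gamma)^T+\tfrac1{50}I,\qquad\|\Gamma\|_2^2\le1+|J|/d=O(\ell).\tag{7}$$
Let $T=T_1\Gamma$ and $G=G_1\Gamma$, omitting the columns on which $\Gamma$ vanishes. Then $\|\Lambda^{-1}T\|_2\le8\|\Gamma\|_2$.

Both $\|G_1-YT_1\|_2$ and $\|G-YT\|_2$ are $O(\xi d\ell^{3/2})$, hence at most $1/(100\sqrt d)$. Finally, chain (6) and (7), using (1) to pass from $YT_1$ to $G_1$ and from $G$ to $YT$. This gives $YY^T\preceq8(YT)(YT)^T+(\frac1{20}+\frac1{25}+\frac1{1000})I$. ∎

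The following lemma controls Step 3.

**Lemma 4.** *Let $F$, $P$ and $N$ be fixed, where $P$ and $N$ have at most $p$ columns. If $b\ge p^2$, then*
$$\mathbf E\|P^T(\hat F-F)N\|_2=O(\log2p)\sqrt{p/b}\;\|F\|_F\|P\|_2\|N\|_2 .$$

*Proof:* Normalize the three norms on the right to 1. The matrices $X_i=\langle\Omega_i,F\rangle P^T\Omega_iN$ are independent, with mean $P^TFN$. A linear form in 8-wise independent signs, with coefficient vector of length at most 1, has fourth moment at most 3 and eighth moment at most 105.

For a unit vector $u$, each coordinate of $X_iu$ or $X_i^Tu$ is a product of two such forms. So the centered sum has variance parameter at most $3pb$. Hölder's inequality similarly gives $\mathbf E\|X_i\|_F^4\le105p^4$. Therefore
$$\mathbf E\max_i\|X_i-\mathbf EX_i\|_2^2\le\Big(\sum_i\mathbf E\|X_i-\mathbf EX_i\|_F^4\Big)^{1/2}=O(p^2\sqrt b)=O(pb).$$
Apply Theorem 3(b) and divide by $b$. ∎

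We can now show that the chosen columns reproduce $L\Sigma$.

**Lemma 5.** *Let $f$ be a number such that $\|F\|_F^2=O(\ell f^2)$ with probability $1-O(\delta)$. Suppose that $b\ge p^2$ and $b\tau^2\ge d\ell^4f^2$. Then, with probability $1-O(\delta)$,*
$$\|ASTZ-L\Sigma\|_2=O(\tau).$$

*Proof:* Assume $\mathcal E$, and put $\Xi=\Phi AA^T\Phi^T$. Applying (4) to the block $A^T\Phi^T$ of $M'$, and using $\tau\le2\hat\tau$, we get
$$\tfrac12(\Xi+\hat\tau^2I)\preceq H^2\preceq2(\Xi+\hat\tau^2I).\tag{8}$$
Hence $\|Y\|_2^2\le2$. By (1), $\|Y\|_F^2\le2(k+8d)\le17d$.

We do not condition on $\mathcal E$ below. Each probability estimate is applied whenever its own hypotheses hold, and a union bound is taken at the end.

The matrix $Y$ is independent of $S$. By (2), with probability $1-O(\delta)$ we have $\|YSS^TY^T-YY^T\|_2\le1/20$ and $\|YS\|_F^2\le40d$. In turn, $YS$ is independent of $\Lambda$ and of the CountSketch, so Lemma 3 applies to it. It gives $YY^T\preceq8(YST)(YST)^T+I/4$. Multiply on both sides by $H$ and use $HYS=\bar A$, to get $\Xi\preceq8(\bar AT)(\bar AT)^T+H^2/4$. With (8), this yields
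$$H^2\preceq32(\bar AT)(\bar AT)^T+4\hat\tau^2I.\tag{9}$$

Since $\bar AT=\bar A_0T+F\Lambda^{-1}T$,
$$\hat C-\bar AT=(I-PP^T)H\,(G-YST)+PP^T(\hat F-F)\Lambda^{-1}T.$$
By Lemma 2(a), $\|(I-PP^T)H\|_2^2\le\|W-W_*\|_2^2+\hat\tau^2=O(d\tau^2)$. So the first term has norm $O(\tau)$. The matrices $P$, $F$ and $\Lambda^{-1}T$ are independent of the probes. By Lemma 4 and Markov's inequality, with probability $1-O(\delta)$ the second term has norm
$$O\big(\ell\cdot\sqrt{d/b}\cdot\sqrt\ell f\cdot\sqrt\ell\big)=O(\tau).$$
Thus $\|\hat C-\bar AT\|_2=O(\tau)$.

Put $N=\hat C\hat C^T+\hat\tau^2I$. By (9) and (1), $P\Sigma^2P^T\preceq H^2\preceq O(1)N$. Equivalently, $\|N^{-1/2}P\Sigma\|_2=O(1)$. It follows that
$$\|Z\|_2=O(1),\qquad\|\hat CZ-P\Sigma\|_2=\|\hat\tau^2N^{-1}P\Sigma\|_2=O(\tau).$$
Let $X=ASTZ-L\Sigma$. Then $\Phi X=\bar ATZ-P\Sigma$ has norm $O(\tau)$. Moreover,
$$X=(AS\Lambda)(\Lambda^{-1}TZ)-(A\Psi)Q$$
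is $M$ times a matrix of squared norm $O(\ell)$. So (4) gives $(1-\gamma)\|X\|_2^2\le\|\Phi X\|_2^2+O(\gamma\ell\tau^2)=O(\tau^2)$. ∎

Our main theorem follows.

**Theorem 5.** *Let $A\in\mathbb R^{m\times n}$ be given by a stream of entrywise updates. Let $k,g\ge1$ be integers, $0<\epsilon\le1$ and $0<\delta\le1/2$. The LINEARSPACECUR algorithm makes one pass and uses*
$$O((m+n)k/g)+\operatorname{poly}(k,1/\epsilon,1/\delta,\log mn)$$
*words. It returns the labels of $c,r=O(gk/\epsilon)$ columns and rows, and a matrix $U$ of rank at most $k$. With probability at least $1-\delta$,*
$$\|A-CUR\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2,$$
$$\|A-CUR\|_2\le\|A-A_k\|_2+\sqrt{\epsilon/k}\,\|A-A_k\|_F.$$

*Proof:* The resource bounds were proved in Section 3.2. By Theorem 2,
$$\mathbf E\|\bar A-\bar A_0\|_F^2\le4\,\mathbf E\|\Phi E_0S\|_F^2=4t^2.$$
Since $\Lambda$ is independent of $\bar A-\bar A_0$, we have $\mathbf E\|F\|_F^2=O(\delta\ell t^2)$. By Markov's inequality and the choice of $b$, Lemma 5 applies with $f=2t$, both to $A$ and to $A^T$.

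So with probability $1-O(\delta)$ the event $\mathcal E$ holds, and
$$ASTZ=L\Sigma+X,\qquad A^TS'T'Z'=V\Sigma+X',\qquad\|X\|_2,\|X'\|_2=O(\tau).$$
By (3), $CUR=B+\Delta$, where
$$\Delta=XV^T+LX'^T+X\Sigma^{-1}X'^T.$$
(If Step 1 returns $U=0$, then $B=\Delta=0$.) By Lemma 2, each of the three terms has spectral norm $O(\tau)$, and each has rank at most $k$. Hence $\|\Delta\|_2=O(\tau)$ and $\|\Delta\|_F^2=O(k\tau^2)$. Parts (a) and (c) of Lemma 2 give
$$|\langle E,\Delta\rangle|\le k\big(\|EV\|_2\|X\|_2+\|E^TL\|_2\|X'\|_2+\|E\|_2\|\Sigma^{-1}\|_2\|X\|_2\|X'\|_2\big)=O(k\tau^2).$$
Since $A-CUR=E-\Delta$, parts (a) and (b) now give
$$\|A-CUR\|_F^2\le t^2+O(k\tau^2),\qquad\|A-CUR\|_2\le\sigma_{k+1}(A)+O(\tau).\tag{10}$$
Here $\tau^2=t^2/d$. Take $d$ to be a large constant multiple of $k/\epsilon$, and divide $\delta$ by a constant. ∎

With $g=1$, the number of columns and rows matches the $\Omega(k/\epsilon)$ lower bound of [5], which holds even with unrestricted access to $A$. Neither $\epsilon$ nor $\delta$ appears in the leading term of the memory.

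## 4 The Small Space CUR Decomposition

### 4.1 The Algorithm

Only item (iv) uses memory that is linear in the dimensions. The SMALLSPACECUR algorithm omits it and sets $\bar A_0=0$. It uses $g=1$, a parameter $\eta>0$ in Step 1, and
$$b=p^2+\lceil kd\ell^4/\eta^2\rceil$$
probes. All other steps are unchanged.

### 4.2 Analysis of the Implementation and Running Time

By Section 3.2, the memory is $O(kd\ell^4/\eta^2)+(d\ell)^{O(1)}$ words. An update costs $\eta^{-2}(d\ell)^{O(1)}$ operations. The computation after the pass costs $(m+n+\eta^{-2})(d\ell)^{O(1)}$.

### 4.3 Analysis of the Sketching and Sampling Steps

**Theorem 6.** *Let $A,k,\epsilon,\delta$ be as in Theorem 5, and let $0<\eta\le1$. The SMALLSPACECUR algorithm makes one pass and uses*
$$O\!\left(\frac{k^2}{\epsilon\eta^2\delta^4}\log^4\frac{2mnk}{\epsilon\delta}\right)+\operatorname{poly}(k,1/\epsilon,1/\delta,\log mn)$$
*words. It returns the labels of $c,r=O(k/\epsilon)$ columns and rows, and a matrix $U$ of rank at most $k$. With probability at least $1-\delta$,*
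$$\|A-CUR\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2+\eta^2\|A\|_F^2,$$
$$\|A-CUR\|_2\le\|A-A_k\|_2+\sqrt{\epsilon/k}\,\|A-A_k\|_F+\eta\|A\|_F/\sqrt k .$$

*Proof:* Now $F=\Phi A\Lambda$, so $\mathbf E\|F\|_F^2=O(\delta\ell\|A\|_F^2)$. Also $b\tau^2\ge d\ell^4\|A\|_F^2$. Hence Lemma 5 applies with $f=\|A\|_F$, and the derivation of (10) is unchanged. This time $k\tau^2=kt^2/d+\eta^2\|A\|_F^2$. Choose $d$ as before, and divide $\eta$ and $\delta$ by constants. ∎

As a corollary we obtain the error bounds of [13] in one pass, with fewer columns and rows.

**Theorem 7.** *Let $A,k,\epsilon,\delta$ be as in Theorem 5. In one pass and $\operatorname{poly}(k,1/\epsilon,1/\delta,\log mn)$ words one can compute a description, with $\operatorname{rank}U\le k$, that satisfies either chosen bound below with probability $1-\delta$:*
$$\|A-CUR\|_F\le\|A-A_k\|_F+\epsilon\|A\|_F\quad\text{with }c,r=O(k/\epsilon),$$
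$$\|A-CUR\|_2\le\|A-A_k\|_2+\epsilon\|A\|_F\quad\text{with }c,r=O(1/\epsilon^2).$$

*Proof:* For the first bound take $\eta=\epsilon$ in Theorem 6. The error is then at most $t+2\epsilon\|A\|_F$.

For the second, let $k'=\min(k,\lfloor\epsilon^{-2}\rfloor)$. Apply Theorem 6 with rank $k'$, accuracy $k'\epsilon^2$ and $\eta^2=k'\epsilon^2$. The error is at most $\sigma_{k'+1}(A)+2\epsilon\|A\|_F$. If $k'<k$, then $\sigma_{k'+1}(A)\le\|A\|_F/\sqrt{k'+1}\le\epsilon\|A\|_F$.

In both cases, replace $\epsilon$ by $\epsilon/3$. ∎

In particular, $O(1/\epsilon^2)$ columns and rows give $\|A-CUR\|_2\le\epsilon\|A\|_F$. This order is optimal, since an identity matrix of order less than $1/\epsilon^2$ has no such approximation of deficient rank.

## 5 A Lower Bound on the Memory

A description is short, so lower bounds for explicit low-rank factors do not apply to it. We show instead that, after reading part of the matrix, the algorithm must be able to produce many different sparse relations among its columns. Notation in this section is local.

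**Theorem 8.** *There is an absolute constant $K$ with the following property. Let $2\le k\le m$, $c\ge k$ and $\eta\ge0$, and suppose that $\min\{n,k/\eta^2\}\ge Kc$. Consider a one-pass algorithm that returns a description with at most $c$ columns. Suppose that it achieves $\|A-CUR\|_F\le\eta\|A\|_F$ with probability $9/10$ for every $m\times n$ integer matrix of rank at most $k$ with entries bounded in magnitude by $n$. Then it uses*
$$\Omega\Big(\frac kc\,\min\{nk,\ k^2/\eta^2\}\Big)$$
*bits during the pass. This holds even if each entry is presented once, in row order.*

*Proof:* Let $\kappa=\lfloor k/2\rfloor$, and let $\alpha>0$ be a small constant chosen below. Let $N$ be the largest perfect square not exceeding $\min(n,\alpha\kappa/\eta^2)$. Taking $K$ large makes $N/c$ as large a constant as we need.

*The input.* Let $B$ be a uniform $\kappa\times N$ sign matrix. Let $J=(j_1,\dots,j_\kappa)$ be an independent uniform sequence of distinct column indices. The rows of $A$ are those of $B$, followed by $\sqrt N e_{j_1}^T,\dots,\sqrt Ne_{j_\kappa}^T$. We pad with zero rows and columns, which affect nothing and are ignored below. Then $\operatorname{rank}A\le k$ and $\|A\|_F^2=2\kappa N$.

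Write $B_J$ for the columns of $B$ indexed by $J$. By the standard singular value bounds for sign matrices [25, Theorems 4.4.5 and 4.6.1], with probability $0.98$,
$$\|B_J\|_2\le K_0\sqrt\kappa\le\sqrt N/4,\qquad BB^T\succeq\tfrac34NI,\tag{11}$$
where $K_0$ is absolute. These bounds imply $AA^T\succeq\frac12NI$.

Call $(B,J)$ *successful* if (11) and the error guarantee both hold. By averaging, we may fix the algorithm's random choices so that success has probability at least $0.88$.

*What a successful output contains.* Write $CUR=AMA$, where $M$ has at most $c$ nonzero rows. Let $X$ be $\sqrt N$ times the last $\kappa$ columns of $M$, and let $X_J$ consist of its rows indexed by $J$. The matrix $X$ is determined by $J$ and by the memory state after $B$ has been read. On success, $\|I-AM\|_F^2\le(2/N)\,\eta^2\|A\|_F^2=4\eta^2\kappa$. The last $\kappa$ columns of $I-AM$ therefore give
$$\|BX\|_F^2\le4\eta^2\kappa N\le4\alpha\kappa^2,\qquad\|X_J-I\|_F^2\le4\eta^2\kappa\le4\alpha\kappa.\tag{12}$$

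*Many continuations of one state.* Put $u=\lfloor N/(256c)\rfloor$, and assume $u\ge20$. Continue from the same state with independent sequences $J_1,\dots,J_u$, obtaining $X_1,\dots,X_u$. By Jensen's inequality, all $u$ pairs $(B,J_i)$ are successful with probability at least $0.88^u$.

Call an index of $J_i$ *fresh* if it occurs in no earlier sequence and labels a nonzero row of no earlier $X_{i'}$. At most $u(c+\kappa)\le N/128$ indices are ever excluded, and each draw is uniform on at least $N/2$ indices. So, given $B$ and all earlier draws, a draw fails to be fresh with probability at most $1/64$. Hence fewer than $\kappa u/2$ draws are fresh with probability at most $2^{\kappa u}64^{-\kappa u/2}\le4^{-u}$.

*Counting.* Fix a state and sequences $J_1,\dots,J_u$ with at least $\kappa u/2$ fresh indices. We count the matrices $B$ that lead to this state and are successful with every $J_i$. First specify all columns of $B$ whose indices are not fresh. We then recover the fresh columns in the order $i=1,\dots,u$.

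At step $i$, every column of $B$ that contributes to $BX_i$ is known, except for the fresh columns of $J_i$. Call the matrix of these columns $B_*$, and let $X_*$ consist of the corresponding rows of $X_i$. Then
$$BX_i=B_*X_*+(\text{a known matrix}).$$
By (12), $X_*$ is within Frobenius distance $2\sqrt{\alpha\kappa}$ of the corresponding rows of $I$. By (11) and (12), the appropriate columns of the known matrix, negated, estimate $B_*$ with Frobenius error at most $2(K_0+1)\sqrt\alpha\,\kappa$. Choose $\alpha$ so that this is at most $\kappa/10$. Rounding to signs then makes at most $\kappa^2/100$ mistakes, and specifying their positions determines $B_*$.

Over all steps there are at most $\kappa^2u/100$ mistakes among at most $\kappa^2u$ positions. This allows at most $2^{0.1\kappa^2u}$ patterns. The fresh columns contain at least $\kappa^2u/2$ entries. So the matrices being counted form at most a $2^{-0.4\kappa^2u}$ fraction of all sign matrices.

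If the memory has $s$ bits, summing over its states gives
$$0.88^u-4^{-u}\le2^{\,s-0.4\kappa^2u}.$$
Thus $s\ge0.2\kappa^2u-1=\Omega(k^2N/c)$, as claimed. ∎

Transposing the input gives the same bound with $m,r$ in place of $n,c$, for streams in column order. On matrices of rank at most $k$, Theorems 5 and 6 provide exactly the guarantee assumed here.

Now let $2\le k\le\min(m,n)$, fix $\epsilon$ and $\delta\le1/10$, and suppose that the polynomial terms in the upper bounds do not dominate. Taking $\eta=0$ and $c,r=O(gk)$ gives a lower bound of $\Omega((m+n)k/g)$ bits. Taking $c,r=O(k)$ and $k/\eta^2\le m+n$ gives $\Omega(k^2/\eta^2)$ bits. These match Theorems 5 and 6 up to logarithmic factors.

## 6 Discussion and Conclusion

The labels and core of an optimal-size CUR decomposition can be determined without ever storing the chosen columns and rows. A second pass only copies them out, and this cannot be avoided in small memory, as observed for row sampling in [16]. Indeed, let an arbitrary 0/1 matrix be followed by a row with a single huge entry in position $j$. Any accurate decomposition must use column $j$. An algorithm that returned $C$ itself after one pass could therefore return any requested column, which requires $\Omega(mn)$ bits.

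Three limitations remain.

- The additive polynomial term has high degree, since $W$ alone has about $(d\ell)^{10}$ entries. We have not tried to reduce it.
- The SMALLSPACECUR algorithm uses polylogarithmically many words and scans all labels after the pass. The three-pass algorithm of [13] uses a number of words, and an amount of additional time, independent of $m$ and $n$.
- The memory bounds are not tight in $\epsilon$. For relative error with $c,r=O(k/\epsilon)$, the leading term lies between $\epsilon(m+n)k$ and $(m+n)k$, up to logarithmic factors.
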